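\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\one{{\mathbf 1}}
\def\ep{\varepsilon}
\DeclareMathOperator{\esssup}{ess\,sup}

\begin{document}
\title[Permanent Underestimation of Risk]{Permanent Underestimation in the Law of Large Numbers for Choquet Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate a Choquet risk measure, with continuous concave distortion, from an iid sample of a nonnegative claim of finite risk. Can the estimate stay below the true value forever? If the domain of the risk measure is not an Orlicz space, this happens for some claims, with a deficit that tends to zero as slowly as one wishes. If the domain is an Orlicz space, a permanent deficit of $1/\log N$ is impossible, and for distortions that are regular near zero no permanent deficit is possible. For regular distortions, and claims whose risk is below their essential supremum, an integral test decides between two alternatives: the error changes sign infinitely often, or it is almost surely equivalent to an explicit negative sequence.
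\end{abstract}

\maketitle

\section{Introduction and Notation}

A \emph{distortion} is a continuous, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Its right derivative is $g'$. Let $\xi\ge0$ have law $\mu$, tail $G(x)=\Pr[\xi>x]$ and decreasing rearrangement $Q(t)=\inf\{x\ge0\mid G(x)\le t\}$. Its risk is
$$
\rho(\xi)=\rho(\mu)=\int_0^\infty g(G(x))\,dx=\int_0^1Q(t)g'(t)\,dt .
$$
With $f(t)=1-g(1-t)$, these are the Choquet integrals in Section 4 of Delbaen \cite{D}. A \emph{claim} is a random variable $\xi\ge 0$ with $0<\rho(\xi)<\infty$. Given iid copies $\xi_n$ of a claim, we put
$$
\mu_N=\frac1N\sum_{n\le N}\delta_{\xi_n},\qquad e_N=\rho(\mu_N)-\rho(\mu).
$$
Delbaen proves that $e_N\to0$ almost surely when $g'$ and $\xi$ lie in conjugate Orlicz spaces. Related strong laws are in \cite{vZ,Ma,KSZ,GX}.

We ask from which side the limit is approached. For the mean, the answer follows from the theorem of Chung and Fuchs \cite{CF}: a nondegenerate random walk with integrable centred steps almost surely takes both signs infinitely often. So, however heavy the tail, the sample mean keeps catching up. We call a claim \emph{permanently underestimated} if almost surely $e_N<0$ for all large $N$. Which risk measures have such claims, and which claims are they?

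The familiar inequality $\Er[e_N]\le0$, a consequence of Jensen's inequality, does not decide this. The closest results we know are the laws of the iterated logarithm for linear combinations of order statistics, \cite{We,LRT,LLR}. They concern errors of size $N^{-1/2}$, up to slowly varying factors, and need correspondingly strong moment conditions. We assume only that the risk is finite.

The answer involves the domain $\Lambda=\{\eta\mid\rho(|\eta|)<\infty\}$ and the function
$$
T(t)=\int_0^tQ(s)g'(s)\,ds .
$$
One may think of $T(1/N)$ as the part of the risk that a sample of size $N$ has not yet seen. We call $g$ \emph{regular} if it is twice continuously differentiable on some interval $(0,t_*)$ and
\begin{equation}\label{reg}
g(t)+t^2|g''(t)|\le Ctg'(t)\qquad(0<t<t_*).
\end{equation}
Section 2 gives an integral test for regular $g$ and claims with $\rho(\xi)<\esssup\xi$: either $e_N\sim-T(1/N)$ almost surely, or $e_N$ changes sign infinitely often. Section 3 shows that, for regular $g$, permanently underestimated claims exist exactly when $\Lambda$ is \emph{not} an Orlicz space. It also proves this for every distortion if the deficit is required to exceed $1/\log N$. Thus Orlicz spaces, a tool of proof in \cite{D}, can be recognised from the sample paths. Section 4 treats the usual premium principles and shows that regularity cannot simply be omitted.

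Our Young functions are finite, even, convex, zero at $0$ and not identically zero, so $L^1$ counts as an Orlicz space. As in \cite{D,RR}, $L^\Psi$ and $M^\Psi$ consist of the $\eta$ with $\Er[\Psi(k\eta)]<\infty$ for some, respectively all, $k>0$. The Luxemburg norm is $\Vert\cdot\Vert_\Psi$, and $M^\Psi$ is the closure of $L^\infty$. Functions on $(0,1)$ are regarded as random variables under Lebesgue measure.

We attach one Young function to $g$. For $x\ge1$ let $\Psi_0(x)=1/\min\{t\mid g(t)=1/x\}$, and for $0\le x\le 1$ let $\Psi_0(x)=x\Psi_0(1)$. Since $\Psi_0(x)/x$ is nondecreasing,
$$
\Psi(x)=\int_0^{|x|}\Psi_0(y)\,\frac{dy}y
$$
is a Young function and $\Psi_0(x/2)\le\Psi(x)\le\Psi_0(x)$ for $x\ge0$. From now on $\Psi$ denotes this function. In the language of \cite{MPT}, $L^\Psi$ is the fundamental Orlicz space of $\Lambda$. For $x\ge1$, exactly $\lfloor\Psi_0(x)\rfloor$ integers $N\ge1$ satisfy $g(1/N)x\ge1$. Hence, for $\eta\ge0$,
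\begin{equation}\label{heart}
\eta\in M^\Psi\iff\sum_N\Pr[g(1/N)\eta\ge\ep]<\infty\ \text{ for every }\ep>0 .
\end{equation}
We have $L^\Psi=M^\Psi$ if and only if $\Psi$ is $\Delta_2$, \cite{RR}. This says that $g(t/K)\le g(t)/2$ for some $K$ and all small $t$, or equivalently that for some $a>0$
\begin{equation}\label{D}
g(st)\le Cs^ag(t)\qquad(0<s,t\le1).
\end{equation}
Regular distortions satisfy \eqref{D}, because $tg'/g\ge1/C$ near $0$.

The space $\Lambda$ is the Lorentz space with fundamental function $g$. The fundamental function $1/\Psi^{-1}(1/t)$ of $L^\Psi$ is equivalent to $g$, so $\Lambda\subset L^\Psi$ by \cite[Theorem II.5.13]{BS}. Suppose that $\Lambda$ equals some Orlicz space. The two norms are then equivalent, hence so are the fundamental functions, and that space must be $L^\Psi$. Since $L^\infty$ is dense in $\Lambda$, we obtain:
\begin{equation}\label{orl}
\text{if $\Lambda$ is an Orlicz space, then $\Lambda=L^\Psi=M^\Psi$ and \eqref{D} holds.}
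\end{equation}
The distortions for which this occurs were described analytically by Lorentz \cite{Lo}.

Constants $C$ may depend on $g$ and $\xi$ and may change from line to line.

\section{Main Result}

We may take $\xi_n=Q(U_n)$, with $U_n$ independent and uniform on $(0,1)$. Put $H_N(t)=\frac1N\#\{n\le N\mid U_n<t\}$. Let $\lambda$ be the image under $G$ of Lebesgue measure on $\{x\ge0\mid G(x)>0\}$. Since $Q(u)>x$ if and only if $u<G(x)$, we have $\lambda(t,1]=Q(t)$ and
\begin{equation}\label{rep}
e_N=\int\big[g(H_N(t))-g(t)\big]\lambda(dt),\qquad
T(t)=Q(t)g(t)+\beta(t),\qquad \beta(t)=\int_{(0,t]}g\,d\lambda .
\end{equation}
Because $g$ is nondecreasing and $g(t)/t$ is nonincreasing,
\begin{equation}\label{lip}
|g(s)-g(t)|\le g(t)\,|s/t-1| .
\end{equation}
The fluctuations of the well sampled part of the law will be controlled by
\begin{equation}\label{W}
W(\tau)=\int_{(\tau,1]}\Big(\frac\tau t\Big)^{1/3}g(t)\,\lambda(dt)
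\le2\sum_{j\ge0,\ 2^j\tau<1}2^{-j/3}Q(2^j\tau)g(2^j\tau).
\end{equation}
Finally let $m=T/g$. This is an average of $Q$ over $(0,t)$, so it is nonincreasing. Therefore
$$
p_N(\ep)=\Pr[\xi\ge\ep\, m(1/N)]
$$
is nonincreasing in $N$.

\begin{lemma}\label{test}
We have $Q/T\in M^\Psi$ if and only if $\sum_Np_N(\ep)<\infty$ for every $\ep>0$. In that case $Qg=o(T)$ and $W=o(T)$ at $0$. If \eqref{D} holds, then $\sum_Np_N(1)<\infty$ already implies $Q/T\in M^\Psi$.
\end{lemma}
\noindent{\bf Proof.} The function $\eta=Q/T$ is nonincreasing and tends to $\infty$ at $0$. Let $s_N(\ep)$ be the length of the initial interval $\{t\mid g(1/N)Q(t)\ge\ep T(t)\}$. The number $p_N(\ep)$ is the length of $\{t\mid g(1/N)Q(t)\ge\ep T(1/N)\}$. We claim that
$$
\min(p_N(\ep),1/N)\le s_N(\ep),\qquad \min(s_N(\ep),1/N)\le p_N(\ep e^{-\ep}).
$$
The first inequality holds because $T$ is nondecreasing. For the second, let $s=\min(s_N(\ep),1/N)$. Then $\log T(1/N)-\log T(s)=\int_s^{1/N}\eta g'\le\ep$. For $t<s$, monotonicity of $Q$ and continuity of $T$ give $g(1/N)Q(t)\ge\ep T(s)\ge\ep e^{-\ep}T(1/N)$, which proves the claim. A nonincreasing summable sequence is $o(1/N)$. So if a right hand side is summable, the minimum on its left is eventually the first entry. The equivalence now follows from \eqref{heart}.

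If $\sum p_N(\ep)<\infty$, then $p_N(\ep)=o(1/N)$. Hence for every $K\ge1$
\begin{equation}\label{Qm}
Q(t/K)<\ep\,m(t)\quad\text{for all small }t.
\end{equation}
If this holds for every $\ep$, then $Qg=o(T)$. Since $tT'(t)\le Q(t)g(t)$ almost everywhere, $T$ is slowly varying and $T(2^j\tau)\le C2^{j/4}T(\tau)$. Dominated convergence in \eqref{W} gives $W=o(T)$.

Now assume \eqref{D} and $\sum p_N(1)<\infty$. By \eqref{rep}, inequality \eqref{Qm} with $\ep=1$ and $t=Ks$ reads
$$
\int_{(s,Ks]}\big[g(Ks)-g(u)\big]\lambda(du)<\beta(s).
$$
Thus $\beta>0$, and for $K>2$ and small $s$
$$
\Big(\frac{g(Ks)}{g(2s)}-1\Big)\big(\beta(2s)-\beta(s)\big)\le\beta(s).
$$
As $K$ is arbitrary, \eqref{D} shows that $\beta(2s)/\beta(s)\to1$. Extend $\beta$ as a constant beyond $1$. Then $\beta(2^js)\le C2^{ja/2}\beta(s)$, and by \eqref{D} and dominated convergence
$$
Q(s)g(s)\le C\sum_{j\ge0}2^{-ja}\big(\beta(2^{j+1}s)-\beta(2^js)\big)=o(\beta(s)).
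$$
So $T\sim\beta$ is slowly varying and $\limsup_{t\to0}m(Kt)/m(t)\le CK^{-a}$. Given $\ep$, there is therefore an integer $K$ with $p_N(\ep)\le p_{\lfloor N/K\rfloor}(1)$ for large $N$. Hence $\sum p_N(\ep)<\infty$.\qed

\begin{prop}\label{under}
Let $g$ be any distortion and $\xi$ a claim with $Q/T\in M^\Psi$. Then almost surely $e_N/T(1/N)\to-1$.
\end{prop}
\noindent{\bf Proof.} We cut \eqref{rep} at a random level above which $H_N$ is under control. Let $t_n=2^{-n}$ and
$$
Z_n=\max_{2^n\le N\le2^{n+1}}\ \sup_{t_n\le t\le1}(t/t_n)^{1/3}\,|H_N(t)/t-1| .
$$
For fixed $N$, $H_N(t)/t$ is a martingale as $t$ decreases. For fixed $s$, $\sup_{t\ge s}|H_N(t)/t-1|$ is a reversed submartingale in $N$. (See \cite{SW} for these properties.) We apply Doob's inequality twice and then Rosenthal's inequality for a binomial variable. For $s\ge t_n$ this gives
$$
\Big\Vert\sup_{N\ge2^n}\sup_{t\ge s}|H_N(t)/t-1|\Big\Vert_9\le C\Vert H_{2^n}(s)/s-1\Vert_9\le C(2^ns)^{-1/2}.
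$$
Summing over $s=2^jt_n$, we get $\Vert Z_n\Vert_9\le C\sum_j2^{j/3-j/2}\le C$.

Let $k_n$ be the least integer $k\ge0$ with $2^{k/3}\ge2Z_n$, and let $\tau_n=2^{k_n}t_n$. Then $\Pr[k_n\ge k]\le C8^{-k}$. In particular, almost surely $k_n\le n/2$ for large $n$, and $\tau_n\to0$. By construction
\begin{equation}\label{band}
|H_N(t)/t-1|\le\tfrac12(\tau_n/t)^{1/3}\qquad(\tau_n\le t\le1,\ \ 2^n\le N\le2^{n+1}).
\end{equation}

Let $V_n=\min(t_{n+1},U_1,\dots,U_{2^{n+1}})$. We show that almost surely
\begin{equation}\label{top}
Q(V_n)g(\tau_n)=o(T(\tau_n)).
\end{equation}
Condition on the variables $\max(U_i,t_n)$, $i\le2^{n+1}$. They determine $k_n$, and given them, the $U_i$ that lie below $t_n$ are independent and uniform on $(0,t_n)$. If $k_n=k\le n$, there are at most $3\cdot2^k$ such points, by \eqref{band} at $t=\tau_n$. So the conditional probability of $V_n\le vt_n$ is at most $3\cdot2^kv$. (For $v\ge1/2$ this bound is trivial.)

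Fix $\ep>0$ and put $\pi_i=2^ip_{2^i}(\ep)$. By Lemma \ref{test} and Cauchy condensation, $\sum\pi_i<\infty$. When $k_n=k\le n$, the inequality $Q(V_n)\ge\ep m(\tau_n)$ forces $V_n\le p_{2^{n-k}}(\ep)=2^k\pi_{n-k}t_n$. Hence
$$
\sum_n\Pr\big[k_n\le n,\ Q(V_n)\ge\ep m(\tau_n)\big]\le C\sum_{k\ge0}\sum_{n\ge k}8^{-k}4^k\pi_{n-k}<\infty,
$$
and the Borel--Cantelli lemma gives \eqref{top}.

Let $2^n\le N\le2^{n+1}$ with $n$ large. The function $g(H_N(t))$ vanishes for $t\le V_n$ and is at most $\frac32g(\tau_n)$ for $t\le\tau_n$. On $(\tau_n,1]$ we use \eqref{lip} and \eqref{band}. Together with Lemma \ref{test} this yields
$$
|e_N+\beta(\tau_n)|\le\tfrac32Q(V_n)g(\tau_n)+\tfrac12W(\tau_n)=o(T(\tau_n)).
$$
The same lemma gives $\beta(\tau_n)\sim T(\tau_n)$. Finally $V_n\le1/N\le\tau_n$, so that
$$
0\le T(\tau_n)-T(1/N)\le Q(V_n)g(\tau_n)=o(T(\tau_n)).
$$
Thus $e_N\sim-T(1/N)$.\qed

\medskip
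In the other direction, one large observation has to pay for the unseen tail at a moment when the rest of the sample is not in deficit. Put
$$
\tilde H_N(t)=\frac{1+\#\{n<N\mid U_n<t\}}N,\qquad
\Delta_N=\int_{(1/N,1]}\big[g(\tilde H_N(t))-g(t)\big]\lambda(dt).
$$
Then $0\le\tilde H_N-H_N\le1/N$, and $\Delta_N$ depends only on $U_1,\dots,U_{N-1}$.

\begin{lemma}\label{jump}
For every distortion and every claim,
\begin{equation}\label{low}
e_N\ge g(1/N)\xi_N-T(1/N)+\Delta_N .
\end{equation}
If numbers $b_N$ satisfy $\liminf\Pr[\Delta_N>-b_N]>0$ and $\sum\Pr[g(1/N)\xi\ge T(1/N)+b_N]=\infty$, then almost surely $e_N>0$ infinitely often.
\end{lemma}
\noindent{\bf Proof.} The number $\rho(\mu_N)$ is the weighted sum in which the $k$th largest observation has weight $w_k=g(k/N)-g((k-1)/N)$. These weights are nonincreasing, so no other assignment gives a larger sum. Give $w_1$ to $\xi_N$, and give $w_2,\dots,w_N$ to the other observations in decreasing order. We get
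$$
\rho(\mu_N)\ge g(1/N)\xi_N+\int\big[g(\tilde H_N(t))-g(1/N)\big]\lambda(dt).
$$
The integrand is nonnegative, so we may restrict the integral to $(1/N,1]$. Subtracting $\rho(\mu)=T(1/N)+\int_{(1/N,1]}[g(t)-g(1/N)]\lambda(dt)$ gives \eqref{low}.

The rest is the argument of the Feller--Chung lemma, see \cite{CT}. Let $A_N=\{g(1/N)\xi_N\ge T(1/N)+b_N\}$ and $B_N=\{\Delta_N>-b_N\}$, with $\Pr[B_N]\ge c>0$ for large $N$. The event $B_N$ is independent of $(A_N,A_{N+1},\dots)$. Splitting according to the last $N\in[n,n']$ at which $A_N$ occurs, we find for large $n$
$$
\Pr\Big[\bigcup_{N=n}^{n'}(A_N\cap B_N)\Big]\ge c\,\Pr\Big[\bigcup_{N=n}^{n'}A_N\Big].
$$
The $A_N$ are independent, so the right side tends to $c$ as $n'\to\infty$. Hence $e_N>0$ infinitely often with probability at least $c$. This event is invariant under finite permutations of the sample, and the Hewitt--Savage law finishes the proof.\qed

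\medskip
For $g(t)=t$ the next lemma is closely related to Feige's inequality \cite{Fe}. In general we must also pay for the concavity of $g$. A bounded number of additional large observations is enough.

\begin{lemma}\label{bulk}
If $g$ is regular and $\rho(\xi)<\esssup\xi$, then $\liminf\Pr[\Delta_N>0]>0$.
\end{lemma}
\noindent{\bf Proof.} We have $\int(1-g)\,d\lambda=\esssup\xi-\rho(\xi)>0$. So there are $0<u_1<u_2<u_3<1$ with
\begin{equation}\label{nontriv}
\lambda[u_1,u_2]>0,\qquad g'(u_3)>0 .
\end{equation}
Choose $0<u_0<\min(u_1,1/2,t_*/2)$. Write $\Delta_N=\Delta_N'+\Delta_N''$, the integrals over $(1/N,u_0]$ and $(u_0,1]$. Both terms are nonincreasing in each $U_n$. By Harris's inequality \cite{Ha}, decreasing events in independent variables are positively correlated. It therefore suffices to bound $\Pr[\Delta_N'\ge0]$ and $\Pr[\Delta_N''>0]$ away from zero for large $N$.

We begin with $\Delta_N''$. Fix $A>0$ and consider the event that $\sqrt N(\tilde H_N(t)-t)$ is at least $-1$ on $[0,1]$ and at least $A$ on $[u_1,u_2]$. By Donsker's theorem and the full support of the Brownian bridge, its probability has a positive lower limit. On this event, for large $N$,
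$$
\sqrt N\Delta_N''\ge Ag'(u_3)\lambda[u_1,u_2]-g'(u_0/2)Q(u_0),
$$
which is positive if $A$ is large enough.

For $\Delta_N'$ we use that, for some constant $C_1$,
\begin{equation}\label{taylor}
g(s)-g(t)\ge g'(t)(s-t)-C_1g'(t)\frac{(s-t)^2}t\qquad(0<t\le u_0,\ 0\le s\le1).
\end{equation}
Indeed, \eqref{reg} gives $|(\log g')'(u)|\le C/u$, and hence $|g''|\le Cg'(t)/t$ on $[t/2,3t/2]$. On this interval \eqref{taylor} is Taylor's formula. For $s>3t/2$ the right side is at most $0$ once $C_1\ge2$. For $s<t/2$ the left side is at least $-g(t)\ge-Ctg'(t)$, and the right side is at most $-C_1tg'(t)/4$.

Fix an integer $k\ge2+80C_1$ and let $K=k^2$. We condition on the event that exactly $K$ of $U_1,\dots,U_{N-1}$ lie below $1/N$. Its probability tends to $e^{-1}/K!$. The other $n=N-1-K$ points are then independent and uniform on $(1/N,1)$. For $t>1/N$, the number $B(t)$ of them below $t$ is binomial with parameters $n$ and $p(t)=(Nt-1)/(N-1)\le t$, and
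$$
N(\tilde H_N(t)-t)=K(1-p(t))+B(t)-np(t).
$$
On $(1/N,K/N]$ we have $\tilde H_N(t)>t$. On $I=(K/N,u_0]$ we have $K(1-p(t))\ge k$, so
$$
\tilde H_N(t)\ge s(t):=t+\frac{k+B(t)-np(t)}N\ge0,\qquad
\Er[(s(t)-t)^2]\le\frac{K+Nt}{N^2}\le\frac{2t}N .
$$
Let $D=\int_Ig'\,d\lambda$. If $D=0$, then $\lambda(I)=0$ and $\Delta_N'\ge0$. Otherwise \eqref{taylor} gives
$$
\Delta_N'\ge\frac DN(k+S-R),\qquad S=\frac1D\int_Ig'(t)\big(B(t)-np(t)\big)\lambda(dt),
$$
where $R\ge0$ and $\Er[R]\le2C_1$.

The variable $S$ is a sum of independent centred variables bounded by $1$. Let $\sigma^2$ be its variance. If $\sigma^2\le1/2$, then $\Pr[S\ge-1]\ge1/2$. Otherwise $\Er[S^4]\le3\sigma^4+\sigma^2\le5\sigma^4$. H\"older's inequality then gives $2\Er[S^+]=\Er|S|\ge\sigma/\sqrt5$, and the Cauchy--Schwarz inequality gives $\Pr[S>0]\ge1/20$. Also $\Pr[R>80C_1]\le1/40$. Hence $\Delta_N'\ge0$ with conditional probability at least $1/40$.\qed

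\medskip
These pieces combine into the integral test.

\begin{theo}\label{main}
Let $g$ be a regular distortion and $\xi$ a claim with $\rho(\xi)<\esssup\xi$.
\begin{enumerate}
\item[(i)] If $\int_0^1\Psi\big(Q(t)/T(t)\big)\,dt<\infty$, then almost surely $e_N/T(1/N)\to-1$. In particular $\xi$ is permanently underestimated.
\item[(ii)] If the integral is infinite, then almost surely $e_N>0$ infinitely often and $e_N<0$ infinitely often.
\end{enumerate}
\end{theo}
\noindent{\bf Proof.} Since $\Psi$ is $\Delta_2$, the integral is finite exactly when $Q/T\in M^\Psi$. So (i) follows from Proposition \ref{under}. In case (ii), Lemma \ref{test} gives $\sum p_N(1)=\infty$. By Lemma \ref{bulk} we may apply Lemma \ref{jump} with $b_N=0$, and $e_N>0$ infinitely often.

For the other sign put $Y_n=\int_{(U_n,1)}g'\,d\lambda$. Then $\Er[Y_n]=\int_{(0,1)}tg'(t)\,\lambda(dt)\le\rho(\xi)$, and $Y_n$ is not constant, by \eqref{nontriv}. Concavity of $g$ and \eqref{rep} give
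\begin{equation}\label{walk}
Ne_N\le\sum_{n\le N}(Y_n-\Er[Y_n]).
\end{equation}
By the Chung--Fuchs theorem the right side is negative infinitely often.\qed

\begin{rem}
The last paragraph does not use regularity. For every distortion and every claim, \eqref{walk} and Fatou's lemma in \eqref{rep} also recover the convergence $e_N\to0$.
\end{rem}

\begin{rem}
By Lemma \ref{test}, alternative (i) holds exactly when $\sum_N\Pr[g(1/N)\xi\ge T(1/N)]<\infty$. As in Erickson's test for random walks without a mean, \cite{Er}, a single observation is compared with a deterministic quantity.
\end{rem}

\section{A more general Result}

We now allow arbitrary distortions and ask whether some claim is permanently underestimated. The link with Orlicz spaces is that the nonincreasing function $Q/T$ never belongs to $\Lambda$:
\begin{equation}\label{never}
\rho(Q/T)=\int_0^1\frac{T'(t)}{T(t)}\,dt=\infty .
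\end{equation}
So Proposition \ref{under} can apply only if there is room between $\Lambda$ and $L^\Psi$. We first need a substitute for Theorem \ref{main}(ii) that uses no smoothness.

\begin{prop}\label{rough}
Assume \eqref{D} and let $0<\gamma<\min(a,1/3)$. Let $\xi$ be a claim with $Q/T\notin L^\Psi$. Then almost surely $e_N>0$ infinitely often, or else $\Er[e_N^-]=O(N^{-\gamma})$.
\end{prop}
\noindent{\bf Proof.} Put
$$
v(t)=t^{-\gamma}T(t),\qquad v^*(t)=\max_{[t,1]}v,\qquad T^*(t)=t^\gamma v^*(t),\qquad m^*=T^*/g .
$$
Since $Qg\le T$ and $T(2^jt)\le2^{j\gamma}T^*(t)$, inequality \eqref{W} gives $W\le CT^*$. For $t>1/N$ we have $\Er|H_N(t)/t-1|\le(Nt)^{-1/2}\le(Nt)^{-1/3}$. With $\tilde H_N\ge H_N$ and \eqref{lip}, we get $\Er[\Delta_N^-]\le W(1/N)\le C_2T^*(1/N)$ for some $C_2>0$. By \eqref{low},
\begin{equation}\label{mean}
\Er[e_N^-]\le(1+C_2)T^*(1/N).
\end{equation}
If $\sum\Pr[\xi\ge(1+2C_2)m^*(1/N)]=\infty$, then Lemma \ref{jump} with $b_N=2C_2T^*(1/N)$ gives the first alternative. So suppose that this series converges. By \eqref{D},
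\begin{equation}\label{mstar}
m^*(Kt)\le C_3K^{\gamma-a}m^*(t)\qquad(1\le K\le1/t).
\end{equation}
Comparing the indices $N$ and $\lfloor N/K\rfloor$ for a large $K$, we find
\begin{equation}\label{sstar}
\sum_N\Pr[\xi\ge\ep\,m^*(1/N)]<\infty\quad\text{for every }\ep>0 .
\end{equation}
If $Q(t)\ge C_3\ep\,m^*(t)$, then by \eqref{mstar} all terms of \eqref{sstar} with $1/(2t)<N\le1/t$ are at least $t$. This is impossible for small $t$, so $Qg=o(T^*)$. Since $tT'\le Qg$, there is $u_0>0$ such that
\begin{equation}\label{ode}
tv'(t)\le\gamma\big(v^*(t)/2-v(t)\big)\quad\text{for almost every }t\le u_0 .
\end{equation}

Suppose that $v(u)=v^*(u)$ for some $u\le u_0$. By continuity and \eqref{ode}, $v$ is decreasing on a left neighbourhood of $u$, so $v=v^*$ there as well. The set $\{v=v^*\}$ is closed in $(0,1]$, and it follows that it contains $(0,u]$. Then $m^*=m$ near $0$, and \eqref{sstar} and Lemma \ref{test} give $Q/T\in M^\Psi$, contrary to the hypothesis.

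Therefore every maximum $v^*(t)$ is attained in $[u_0,1]$. Hence $v^*$ is bounded, and \eqref{mean} gives the second alternative.\qed

\begin{theo}\label{char}
For every distortion $g$ the following are equivalent.
\begin{enumerate}
\item[(a)] The domain $\Lambda$ is not an Orlicz space.
\item[(b)] For every positive sequence $\ep_N\to0$ there is a claim such that almost surely $e_N<-\ep_N$ for all large $N$.
\item[(c)] There is a claim such that almost surely $e_N<-1/\log N$ for all large $N$.
\end{enumerate}
If $g$ is regular, they are also equivalent to
\begin{enumerate}
\item[(d)] Some claim is permanently underestimated.
\end{enumerate}
\end{theo}
\noindent{\bf Proof.} Assume (a). There is then a nonnegative, nonincreasing, right continuous function $\zeta\in L^\Psi\setminus\Lambda$ on $(0,1)$. For each $s>0$, the functions $\min(\zeta,n)\one_{(0,s)}$ are bounded in $L^\Psi$, while their risks tend to $\infty$ with $n$. By normalising them we can choose, inductively and in this order, numbers $s_k\downarrow0$ in $(0,1)$ and bounded nonincreasing functions $\zeta_k\ge0$ as follows. With $A_k=\sum_{j<k}\Vert\zeta_j\Vert_\infty$,
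\begin{gather*}
2^kA_k\Vert\one_{(0,s_k)}\Vert_\Psi\le2^{-k},\qquad \ep_N\le2^{-k-1}\ \text{ for }N>1/s_k,\\
\zeta_k=0\ \text{ on }[s_k,1),\qquad\rho(\zeta_k)=1,\qquad\Vert\zeta_k\Vert_\Psi\le2^{-k}.
\end{gather*}
The function $Q=\sum_{k\ge1}2^{-k}\zeta_k$ defines a claim of risk $1$. On $[s_{k+1},s_k)$ we have $T\ge\sum_{j>k}2^{-j}=2^{-k}$ and $Q\le2^{-k}\zeta_k+A_k$. Hence
$$
Q/T\le\sum_{k\ge1}\big(\zeta_k+2^kA_k\one_{(0,s_k)}\big).
$$
This series of bounded functions converges in $L^\Psi$, so $Q/T\in M^\Psi$. Moreover $T(1/N)\ge2\ep_N$ for $N>1/s_1$. Proposition \ref{under} now gives (b). Clearly (b) implies (c) and (d).

Conversely, let $\Lambda$ be an Orlicz space. By \eqref{orl} and \eqref{never}, condition \eqref{D} holds and $Q/T\notin L^\Psi$ for every claim. The first alternative of Proposition \ref{rough} excludes (c). So does the second, because then $e_N^-\log N\to0$ almost surely along a subsequence.

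If $g$ is also regular, Theorem \ref{main}(ii) excludes (d) for claims with $\rho(\xi)<\esssup\xi$. For the remaining claims $\lambda$ is carried by $[\alpha,1]$, where $\alpha=\min\{t\mid g(t)=1\}$. Then $e_N=0$ whenever $H_N(\alpha)\ge\alpha$, and almost surely this happens infinitely often.\qed

\section{The case of some Premium Principles}

The following criterion suffices for our examples; compare \cite{Lo}.

\begin{lemma}\label{suff}
If $g'(t)\le Cg'(t\log^2t)$ for all small $t$, then $\Lambda=L^\Psi$.
\end{lemma}
\noindent{\bf Proof.} Let $t$ be small and $s=t\log^2t$, so that $g'(t)\le Cg(s)/s$. If $0\le x\le1/g(s)$, then $xg'(t)\le C/s$. If $x>1/g(s)$, then $g(s)/s\le\Psi_0(x)/x$. In both cases
$$
xg'(t)\le\frac C{t\log^2t}+C\Psi_0(x).
$$
Inserting a decreasing rearrangement for $x$ and integrating near $0$, we get $L^\Psi\subset\Lambda$.\qed

\medskip
The tail expectation, $g(t)=\min(t/\alpha,1)$, is regular and has domain $L^1$. The Wang transform \cite{W2} with parameter $\theta>0$ has $g'(t)=\exp(\theta z-\theta^2/2)$, where $z\sim\sqrt{2\log(1/t)}$ is the upper $t$-quantile of the standard normal law. Mills' inequality gives $t|g''(t)|/g'(t)\le\theta/z$ for $t<1/2$. So $g'$ is slowly varying, $g(t)\sim tg'(t)$, and $g$ is regular. Integrating the same bound from $t$ to $t\log^2t$ shows that Lemma \ref{suff} applies. For both risk measures, therefore, $e_N$ changes sign infinitely often for every claim with $\rho(\xi)<\esssup\xi$.

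The proportional hazard transform \cite{W1}, $g(t)=t^{1/p}$ with $p>1$, behaves differently. It is regular, and the test becomes $\int_0^1(Q/T)^p\,dt<\infty$. For example, let $0<\kappa<1$ and
$$
Q(t)=t^{-1/p}\exp\big(-\log^\kappa(1/t)\big)\quad\text{for small }t .
$$
With $u=\log(1/t)$ we have $T(t)\sim u^{1-\kappa}e^{-u^\kappa}/(p\kappa)$, so $(Q/T)^p$ is of order $t^{-1}u^{-p(1-\kappa)}$. If $\kappa\ge1-1/p$, the error changes sign infinitely often. If $\kappa<1-1/p$, then almost surely
$$
\rho(\mu)-\rho(\mu_N)\sim\frac{(\log N)^{1-\kappa}}{p\kappa}\exp\big(-\log^\kappa N\big).
$$

Finally, corners of $g$ that accumulate at $0$ can cause a small permanent deficit of their own. So regularity cannot be weakened to \eqref{D}, either in Theorem \ref{main}(ii) or in Theorem \ref{char}(d).

\begin{prop}
There is a distortion whose domain is an Orlicz space and for which some claim is permanently underestimated.
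\end{prop}
\noindent{\bf Proof.} Let $r_j=2^{-j^2}$ and let $g'=c2^j$ on $[r_{j+1},r_j)$ for $j\ge0$, where $c$ makes $g(1)=1$. Lemma \ref{suff} applies with $C=2$. Let $\lambda=\sum_{j\ge1}d_j\delta_{r_j}$, where $c2^jd_j\sqrt{r_j}=j^{-2/3}$. Since $g(r_j)\le2c2^jr_j$, this defines a claim. Put $S_{N,j}=N(H_N(r_j)-r_j)/\sqrt{r_j}$. The slopes of $g$ on the two sides of $r_j$ are $c2^j$ and $c2^{j-1}$, so
\begin{equation}\label{kink}
Ne_N\le\frac34\sum_{j\ge1}j^{-2/3}S_{N,j}-\frac14\sum_{j\ge1}j^{-2/3}|S_{N,j}| .
\end{equation}
The first sum is a centred random walk whose steps have variance at most $C\sum j^{-4/3}$. By the law of the iterated logarithm it is almost surely $O(\sqrt{N\log\log N})$.

We bound the second sum from below. Let $n$ be large, $\nu=2^n$ and $J=\lfloor\sqrt{n/2}\rfloor$, so that $\nu r_j\ge\sqrt\nu$ for $j\le J$. Write $\Vert S_N\Vert=\sum_{j=1}^J|S_{N,j}|$. Fix $N\in[\nu,3\nu]$ and let $B_j=NH_N(r_j)$. Given $B_0,\dots,B_{j-1}$, the variable $B_j$ is binomial with success probability at most $1/2$. For $0<\ep<1$ and $j\le J$ consider the event
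$$
\{|S_{N,j}|\le\ep\sqrt\nu\}=\{|B_j-Nr_j|\le\ep\sqrt{\nu r_j}\}.
$$
If the conditional mean of $B_j$ is at least $Nr_j/2$, every atom of its conditional law has mass at most $C(\nu r_j)^{-1/2}$. The event then has conditional probability at most $C(2\ep+(\nu r_j)^{-1/2})$. Otherwise Chebyshev's inequality bounds this probability by $8/(Nr_j)$. Fix $\ep$ so that both bounds are at most $1/16$ for large $n$, and let $R=\ep J\sqrt\nu/4$. If $\Vert S_N\Vert\le2R$, at least half of these $J$ events occur. Hence
$$
\Pr[\Vert S_N\Vert\le2R]\le2^J16^{-J/2}=2^{-J}.
$$

We pass to a whole block of indices by counting visits, a device that goes back to Dvoretzky and Erd\H os \cite{DE}. Since $\Er\Vert S_l\Vert\le J\sqrt l$, we have $\Pr[\Vert S_l\Vert\le R]\ge1/2$ for $0\le l\le\ep^2\nu/64$. The strong Markov property, at the first $N\in[\nu,2\nu]$ with $\Vert S_N\Vert\le R$, gives
$$
\frac{\ep^2\nu}{128}\,\Pr\Big[\min_{\nu\le N\le2\nu}\Vert S_N\Vert\le R\Big]\le\sum_{N=\nu}^{3\nu}\Pr[\Vert S_N\Vert\le2R]\le3\nu2^{-J}.
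$$
The numbers $2^{-J}$ are summable in $n$. So almost surely, for all large $n$ and all $N\in[\nu,2\nu]$, the second sum in \eqref{kink} is at least $J^{-2/3}R$. This is of order $\sqrt N(\log N)^{1/6}$ and dominates the first sum.\qed

\end{document}
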